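# Frank-Wolfe Steps Escape Local Minima that Trap In-Face Steps in Sparse Neural Network Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The Frank-Wolfe steepest descent method of Grigas, Lobos and Vermeersch has the same stationarity guarantee with or without in-face steps when gradients are exact. We ask whether the two versions reach the same stationary points, and show that they do not. For analytic objectives, under strict complementarity or with a small enough step parameter, a convergent run without in-face steps keeps weight $\Omega(1/k)$ on its starting point. These weights are not summable, so the limit satisfies equations that local minimizers need not satisfy. In a neural network, even the units whose outgoing weights vanish are trained to stationarity. For gated linear networks, which have spurious local minima, we prove convergence to the global optimal value from every interior starting point, and an $O(\ln(K)/K)$ bound with explicit constants. With away steps, the method can remain arbitrarily far from optimal in ratio, from an open set of starting points and however small its steps are.

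## 1 Introduction

The Frank-Wolfe method [9] minimizes a smooth function over a polytope by repeatedly moving toward a vertex. Its best known defect is that it is slow to discard an unwanted vertex, whose weight only shrinks by a factor at each iteration [6, 22]. Away steps [22, 12] and more general in-face directions [10] were designed to repair this. Away steps identify the relevant face in finitely many iterations, even for non-convex objectives [5].

In this paper we consider the problem

$$F^*:=\inf\{F(x,y)\ :\ x\in S,\ y\in\mathbb R^q\},\tag{1}$$

where $S\subset\mathbb R^p$ is a polytope and $F$ is smooth and non-convex. Grigas, Lobos and Vermeersch [11] proposed the Frank-Wolfe steepest descent (FW-SD) method for (1). It takes a Frank-Wolfe step in $x$, a steepest descent step in $y$, and optionally an in-face step in $x$. Their analysis shows that the optional step is harmless for the rate at which a stationarity gap decreases. We ask whether it is also harmless for the *point that is reached*.

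The answer is no, because the defect above is useful. In Section 2 we give conditions under which the plain method, without in-face steps, forgets its starting point no faster than $1/k$. The leftover weight pushes the $y$ variables along flat directions of the objective, with infinite total effect. The method therefore cannot converge to many of the non-isolated local minimizers of (1). In Section 3 we show that, for gated linear networks, this mechanism leads to the global optimal value and that away steps can destroy it. Our results concern exact gradients, Euclidean norms and the step-size rule of [11]. We make no claim about stochastic gradients.

The general guarantees that we know for Frank-Wolfe methods on non-convex problems concern stationarity [16, 11, 5]. Global guarantees are available for convex instances of (1) [21], and for networks when the linear oracle searches over all possible units [4, 8]. Here the oracle only compares the current units. Closest to Theorem 2.1 is the lower bound of Canon and Cullum [6] and Wolfe [22] for convex problems; see [13] for recent lower bounds on curved sets. Closest to Section 3 is the work of Chizat [7], who keeps units of small weight moving by preconditioning their gradients. FW-SD has no such preconditioner.

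Several ideas used below have precedents. A vanishing but non-integrable perturbation is known to select among minimizers [3], and gradient noise causes a drift along manifolds of minimizers [17]. Slowly decaying weights prevent the starvation of base learners in bandit problems [2]. Our comparison of the objective gap with a vanishing scale, through curve selection, is in the spirit of [15]. To our knowledge, no such selection effect has been identified for the Frank-Wolfe method.

**Illustrative application: dead units.** Consider the training problem with objective

$$F(x,y)=\ell(f(x,y)),\qquad f(x,y):=\sum_{i=1}^m x_i\,\phi_i(y_i).\tag{2}$$

Here $\ell$ is a loss, and $\phi_i(y_i)$ is the vector of outputs of unit $i$ on the training set. A unit may be any subnetwork with its own parameters $y_i$. The outgoing weights $x$ lie in a simplex or an $\ell_1$ ball. If $x_i=0$, then $F$ does not depend on $y_i$. Thus even local optimality allows a dead unit to be badly trained.

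The simplest example is $F(x,y)=x\cos y$ with $S=[0,1]$ and $F^*=-1$. Every point $(0,y)$ with $\cos y>0$ is a local minimizer of value $0$. From a nearby start, one away step sets $x=0$ and the method stops. In contrast, Theorem 2.3 shows that the plain method with $x_0>0$ cannot converge to any of these points unless $\sin y=0$. For the gradient flow of an analytic function, by comparison, every local minimizer is stable [1].

## 2 Limit points of the Frank-Wolfe steepest descent method

**Notation.** We write $z=(x,y)$, and all norms are Euclidean. The Frank-Wolfe gap in the $x$ variables is $G(z):=\max_{v\in S}\nabla_xF(z)^T(x-v)$. Along a run, $G_k:=G(z_k)$ and $g_k:=\nabla_yF(z_k)$. A point is *stationary* if $G(z)=0$ and $\nabla_yF(z)=0$, that is, if the modified gap of [11] vanishes. The face exposed at $z$ is $\mathcal E(z):=\arg\min_{v\in S}\nabla_xF(z)^Tv$. A stationary point is *strictly complementary* if $x$ lies in the relative interior of $\mathcal E(z)$.

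**Assumptions.** A closed convex set $Y\subseteq\mathbb R^q$ contains all iterates $y_k$, and the parameters $L$ and $\bar C$ satisfy the following.

- **(A1)** On $S\times Y$, the function $F$ is bounded below and $\nabla F$ is $L$-Lipschitz.
- **(A2)** $\bar C\ge 2L\operatorname{diam}(S)^2$, and $\bar C\ge 2G(z)$ for all $z\in S\times Y$.

These follow the assumptions of [11]. The last factor of 2 keeps the Frank-Wolfe step-size at most $1/2$.

> **Algorithm 1** (FW-SD method [11], with exact gradients). At iteration $k$:
>
> 1. Choose $\tilde x_k\in\mathcal E(z_k)$. Set $\alpha_k\gets G_k/\bar C$ and $\bar x_k\gets x_k+\alpha_k(\tilde x_k-x_k)$.
> 2. Set $y_{k+1}\gets y_k-g_k/(2L)$.
> 3. *Plain version:* set $x_{k+1}\gets\bar x_k$.
>
>    *Away-step version:* let $\check x_k$ maximize $\nabla_xF(\bar x_k,y_{k+1})^Tx$ over the minimal face containing $\bar x_k$. Set $d_k\gets\bar x_k-\check x_k$ and $a_k\gets-\nabla_xF(\bar x_k,y_{k+1})^Td_k$. Set $x_{k+1}\gets\bar x_k+td_k$, with $t$ the largest feasible step in $[0,a_k/\bar C]$.

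By the usual quadratic upper bound, away steps do not increase $F$, and both versions satisfy

$$F(z_k)-F(z_{k+1})\ \ge\ \frac{\beta G_k^2}{\bar C}+\frac{3\|g_k\|^2}{8L},\qquad \beta:=1-\frac{L\operatorname{diam}(S)^2}{2\bar C}\ge\frac34.\tag{3}$$

Hence $G_k$ and $\|g_k\|$ are square summable, and all limit points are stationary.

**Definition 2.1.** The *residual weight* of a run of the plain version is $\tau_k:=\prod_{j<k}(1-\alpha_j)>0$.

For $k\ge l$ we have

$$x_k\in\theta x_l+(1-\theta)S,\qquad \theta=\tau_k/\tau_l.\tag{4}$$

On the simplex, in particular, $x_{i,k}\ge\tau_kx_{i,0}$. Square summability of the steps alone would allow $\tau_k$ to decay faster than any power of $k$. Our first theorem excludes this. All proofs are in the supplementary materials.

**Theorem 2.1.** *Let $F$ be real-analytic on a neighborhood of $S\times Y$, and suppose that the plain version converges to $z^*$. Assume one of the following:*

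*(i) $z^*$ is strictly complementary;*

*(ii) $Y$ is compact and $\bar C/L\ge\Gamma$, where $\Gamma$ is a constant depending only on $F$, $S$ and $Y$.*

*Then $\liminf_k k\tau_k>0$. In particular, $\sum_k\tau_k=\infty$.*

### 2.1 Equations satisfied by the limit

For the network (2), define the *reduced cost* of unit $i$ by $\psi_i(w;z):=\nabla\ell(f(z))^T\phi_i(w)$. Then

$$\partial_{x_i}F(z)=\psi_i(y_i;z),\qquad \nabla_{y_i}F(z)=x_i\nabla_w\psi_i(y_i;z).$$

Stationarity forces $\nabla_w\psi_i$ to vanish only for units with $x_i\ne0$.

**Theorem 2.2.** *Let $F$ have the form (2) with $\ell$ and the $\phi_i$ analytic, and assume the hypotheses of Theorem 2.1.*

*(a) If $S$ is the unit simplex and $x_0>0$, then $\nabla_w\psi_i(y_i^*;z^*)=0$ for every unit $i$.*

*(b) If $S$ is an $\ell_1$ ball, (i) holds and $\nabla_xF(z^*)\neq0$, then the same is true for every unit $i$ such that $x_{i,k}\ne0$ for all $k$.*

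If $z^*$ is a local minimizer with $x_i^*=0$, then every small perturbation of $y_i^*$ gives another local minimizer. Unless $\psi_i(\cdot\,;z^*)$ is constant, the equation in Theorem 2.2 fails for almost all of them.

The effect is not limited to dead units. The next theorem covers nondegenerate manifolds of stationary points in the $y$ variables.

**Theorem 2.3.** *Assume the hypotheses of Theorem 2.1 with (i). Let $F_0$ be the restriction of $F$ to $\operatorname{aff}(\mathcal E(z^*))\times\mathbb R^q$. Let $\mathcal M\subseteq\mathbb R^q$ be a smooth submanifold through $y^*$ such that $\nabla F_0=0$ on $\{x^*\}\times\mathcal M$ and $\ker\nabla^2F_0(z^*)=\{0\}\times T_{y^*}\mathcal M$. Then, for all large $k$, the point $y^*$ is a critical point of*

$$y\mapsto\nabla_xF(x^*,y)^T(x_k-x^*)\quad\text{on }\mathcal M.$$

For example, let $S$ be the $\ell_1$ ball of radius $\delta$, let $\|x_0\|_1<\delta$, and let $\mathcal E(z^*)$ be a facet. Near $y^*$, the function above equals $(\delta-\|x_k\|_1)\|\nabla_xF(x^*,y)\|_\infty$. So the method can only select a critical point of the *Lagrange multiplier* on $\mathcal M$.

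## 3 Global convergence for gated linear networks

We now drop the assumptions of convergence and strict complementarity, and consider the unit simplex $S\subset\mathbb R^m$ with the objective

$$F(x,y)=\ell(f(z))+\frac12\sum_{i=1}^mx_i\|y_i\|^2,\qquad f(z):=\sum_{i=1}^mx_iA_iy_i.\tag{5}$$

If $A_i$ is the data matrix with some rows set to zero, this is a network with fixed gates, as in [19]. It is also a form of multiple kernel learning [20]. The substitution $w_i=x_iy_i$ turns (5) into a convex group-sparse problem, which other methods can solve. Our interest is in how FW-SD behaves on (5) itself, which has spurious local minimizers.

**Assumptions.** The loss $\ell$ is nonnegative and convex with $L_\ell$-Lipschitz gradient. We fix constants $H,B\ge1$ with

$$H\ge L_\ell\max_i\|A_i\|^2,\qquad B^2\ge\max\Big\{\max_i\|y_{i,0}\|^2,\ 2HF(z_0)\Big\}.$$

We take $Y:=\{y:\max_i\|y_i\|\le B\}$, and parameters $L\ge1$ and $\bar C$ satisfying (A1) and (A2). Lemma B.1 verifies that the iterates stay in $Y$.

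**Theorem 3.1.** *Suppose that $\ell$ is twice continuously differentiable with positive definite Hessian, as for least squares or logistic loss. For every $x_0>0$ and every $y_0$, the plain version satisfies $F(z_k)-F^*=O(1/k)$.*

The constant in Theorem 3.1 depends on the run, and we do not bound it. A smaller Frank-Wolfe step gives an explicit bound, which needs no strict convexity.

**Theorem 3.2.** *Let $K\ge1$ and $\xi:=\min_ix_{i,0}>0$. If $\bar C\ge10^8H^2B^2L\ln(K+2)/\xi$, then the plain version satisfies*

$$F(z_K)-F^*\le\frac{4\bar C}{K}.$$

The numerical constant has not been optimized. With the smallest allowed $\bar C$, the bound is $O(\ln(K)/K)$, within a logarithm of the classical Frank-Wolfe rate for convex problems.

**An instance on which away steps fail.** For $R\ge10$, take three units with scalar parameters and

$$\ell(f)=\tfrac12\|f-(1,0)\|^2,\qquad A_1=\begin{pmatrix}1\\0\end{pmatrix},\quad A_2=\begin{pmatrix}R\\R^2\end{pmatrix},\quad A_3=\begin{pmatrix}0\\R^2\end{pmatrix}.\tag{6}$$

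The third unit is useless until the second has entered, and is then needed to cancel the second output of that unit. Let $e_1,e_2,e_3$ be the vertices of $S$. The point $(e_1;\frac12,0,0)$ is a spurious local minimizer: there $\nabla_xF=(-\frac18,0,0)$, so nearby $F(x,y)\ge F(e_1,y)\ge\frac14$.

**Theorem 3.3.** *The instance (6) has $F^*\le2/R^2$. There is $\epsilon>0$, depending only on $R$, with the following property. Let $z_0$ be any feasible point within distance $\epsilon$ of $(e_1;\frac12,\frac R2,0)$, and let $L$ and $\bar C\ge1/\epsilon$ be any admissible parameters. Then the away-step version satisfies $F(z_k)\ge1/5$ for all large $k$.*

The set of bad starting points does not shrink as the steps become smaller, whatever the ratio of the two step-sizes. From each of them with $x_0>0$, and with the same parameters, the plain version attains $F^*$ in the limit by Theorem 3.1. The exact zeros produced by in-face steps can therefore cost an arbitrarily large factor in objective value.

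# Supplementary Materials

## A Proofs in Section 2

### A.1 Useful lemmas

We use three classical facts.

- *Curve selection* [18]: a point in the closure of a semianalytic set $W$ is the value at $t=0$ of an analytic curve that lies in $W$ for small $t>0$.
- An analytic function is locally constant on its critical set [18].
- *Hoffman's bound* [14]: the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining constraints.

**Lemma A.1.** *For the plain version, let $h_k:=F(z_k)-\lim_jF(z_j)$. Suppose that $0<b<\beta$, that $\epsilon^2\le(\beta-b)\bar C/L$, and that for some $M\ge0$ and all large $k$,*

$$h_k\le bG_k+\epsilon\|g_k\|+M\tau_k.\tag{7}$$

*Then $\liminf_kk\tau_k>0$.*

*Proof.* The quadratic form $(\beta-b)G^2/\bar C-\epsilon Gg/\bar C+3g^2/(8L)$ in $(G,g)$ is positive definite. By (3), there is therefore $\gamma\in(0,1)$ with

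$$\alpha_k(bG_k+\epsilon\|g_k\|)\le(1-\gamma)(h_k-h_{k+1}).$$

Choose $k_0$ so that (7) holds and $\alpha_k\le1-\gamma$ for $k\ge k_0$. For such $k$,

$$h_{k+1}\le h_k-\frac{\alpha_k}{1-\gamma}(h_k-M\tau_k),$$

and the right side is nondecreasing in $h_k$. Take $M'>\max\{M/\gamma,\ h_{k_0}/\tau_{k_0}\}$. Then $(M'-M)/(1-\gamma)\ge M'$, so $h_k\le M'\tau_k$ implies $h_{k+1}\le M'(1-\alpha_k)\tau_k=M'\tau_{k+1}$. Thus $h_k\le M'\tau_k$ for all $k\ge k_0$.

Put $c:=M'/(\beta\bar C)$. By (3), $\sum_{j\ge k}\alpha_j^2\le c\tau_k$ for $k\ge k_0$. For $K\ge k\ge k_0$, the Cauchy-Schwarz inequality gives

$$1-\tau_K/\tau_k\le\sum_{j=k}^{K-1}\alpha_j\le\sqrt{cK\tau_k}.$$

Let $K$ be large and suppose that $\tau_K\le1/(4cK)$. Let $k$ be the first index with $\tau_k\le1/(4cK)$. Then $k_0<k\le K$, and $\tau_K\ge\tau_k/2\ge\tau_{k-1}/4>1/(16cK)$. So $\tau_K>1/(16cK)$ for all large $K$. ∎

For a face $\mathcal E$ of $S$, let $Z_{\mathcal E}$ be the set of points of $\mathcal E\times Y$ that are critical for the restriction of $F$ to $\operatorname{aff}(\mathcal E)\times\mathbb R^q$.

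**Lemma A.2.** *Let $F$ be analytic, $z^*\in Z_{\mathcal E}$ and $\epsilon>0$. There is $b\in(0,1)$ such that*

$$F(z)-F(z^*)\le bG(z)+\epsilon\|\nabla_yF(z)\|\tag{8}$$

*for all $z\in\mathcal E\times\mathbb R^q$ near $z^*$. If $x^*$ is in the relative interior of $\mathcal E$, one can take $b=1/2$.*

*Proof.* Let $W$ be the set of pairs $(z,b)$ with $x\in\mathcal E$ and $b>0$ that violate (8). It is semianalytic. Indeed, violation means that for each vertex $v$ of $S$, the quantity $F(z)-F(z^*)-b\nabla_xF(z)^T(x-v)$ is positive and its square exceeds $\epsilon^2\|\nabla_yF(z)\|^2$.

If the first claim fails, then $(z^*,b^*)$ is in the closure of $W$ for $b^*=1$. If the second fails, the same holds for $b^*=1/2$. Curve selection gives an analytic curve $(z(t),b(t))$ starting at this point and lying in $W$ for small $t>0$. The function $h(t):=F(z(t))-F(z^*)$ is positive for such $t$, and vanishes at $0$ to some integer order $a\ge1$. Moreover,

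$$G(z(t))\le(1/b^*+o(1))h(t),\qquad\|\nabla_yF(z(t))\|\le h(t)/\epsilon.$$

Put $\nu:=a-\frac12$ in the first case and $\nu:=\frac14$ in the second. We claim that the point

$$x^\nu(t):=x(t)-tx'(t)/\nu\ \in\ \operatorname{aff}(\mathcal E)$$

is within $O(t^a)$ of $\mathcal E$. In the second case it lies in $\mathcal E$ for small $t$. In the first case, let $\sigma(t)\ge0$ be the slack at $x(t)$ of an inequality defining $\mathcal E$. The slack at $x^\nu(t)$ is $\sigma-t\sigma'/\nu$. If $\sigma$ has order at most $a-1<\nu$ at $0$, this is positive for small $t>0$. Otherwise it is $O(t^a)$. Hoffman's bound proves the claim.

The component of $\nabla_xF(z(t))$ parallel to $\mathcal E$ tends to zero. Hence $\nabla_xF^T(x-x^\nu)\le G+o(t^a)$, and

$$(a+o(1))h=th'=\nu\nabla_xF^T(x-x^\nu)+t\nabla_yF^Ty'\le(\nu/b^*+o(1))h.$$

This gives $a\le a-\frac12$ in the first case and $a\le\frac12$ in the second. Both are impossible. ∎

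### A.2 Proof of Theorem 2.1

The limit $z^*$ is stationary, so $z^*\in Z_{\mathcal E}$ for $\mathcal E:=\mathcal E(z^*)$. Vertices outside $\mathcal E$ are strictly suboptimal for all gradients near $\nabla_xF(z^*)$. Hence $\tilde x_k\in\mathcal E$ from some index $k_0$ on, and $x_k=\theta x_{k_0}+(1-\theta)s_k$ with $s_k\in\mathcal E$ and $\theta=\tau_k/\tau_{k_0}$. Setting $\hat x_k:=\theta x^*+(1-\theta)s_k$, we obtain

$$x_k=\hat x_k+\tau_kd,\qquad\hat x_k\in\mathcal E,\qquad d:=(x_{k_0}-x^*)/\tau_{k_0}.\tag{9}$$

If $\tau_k\not\to0$, there is nothing to prove. Otherwise $\hat z_k:=(\hat x_k,y_k)\to z^*$. The functions $F$, $G$ and $\nabla_yF$ are locally Lipschitz, so (8) at $\hat z_k$ gives (7) with the same $b$ and $\epsilon$.

In case (i), apply Lemma A.1 with $b=1/2$ and $\epsilon^2=\bar C/(4L)$.

In case (ii), take $\epsilon=1$. Since $F$ is locally constant on $Z_{\mathcal E}$, a value of $b$ that works in Lemma A.2 at one point also works at all nearby points of $Z_{\mathcal E}$. These sets are compact and finite in number, so a single $b<1$ works at all of their points. Let $\Gamma:=\max\{\operatorname{diam}(S)^2,2\}/(1-b)$. Then $\bar C/L\ge\Gamma$ implies $\beta-b\ge(1-b)/2$ and $(\beta-b)\bar C/L\ge1$, so Lemma A.1 applies. ∎

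### A.3 Proof of Theorem 2.2

We have

$$y_{i,k+1}=y_{i,k}-\frac{x_{i,k}}{2L}\nabla_w\psi_i(y_{i,k};z_k).$$

Both $y_{i,k}$ and the gradient on the right converge. The limit of the gradient must therefore be zero if $x_{i,k}$ is eventually of one sign and not summable. In (a) this follows from $x_{i,k}\ge\tau_kx_{i,0}$ and Theorem 2.1.

In (b) it is clear if $x_i^*\ne0$. If $x_i^*=0$, then the $i$-th coordinate vanishes on $\mathcal E$, because $\mathcal E$ is a proper face of the ball with $x^*$ in its relative interior. By (9), $x_{i,k}=\tau_kd_i$ with $d_i\ne0$, and Theorem 2.1 applies again. ∎

### A.4 Proof of Theorem 2.3

We use the decomposition (9). For $y\in\mathcal M$, the vector $\nabla_xF(x^*,y)$ is orthogonal to the directions of $\mathcal E$. So the function in the theorem equals $\tau_k\nabla_xF(x^*,y)^Td$. If $x_{k_0}\in\mathcal E$, it is identically zero.

Otherwise $\lambda:=\nabla_xF(z^*)^Td>0$, and $\lambda\tau_k=\nabla_xF(z^*)^T(x_k-x^*)\to0$. We must show that $v^T\nabla^2_{yx}F(z^*)d=0$ for every $v\in T_{y^*}\mathcal M$.

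Let $r_k:=G_k+\|g_k\|$, which is square summable. We have $\tau_k=O(r_k)$, because

$$G_k\ge\nabla_xF(z_k)^T(x_k-\hat x_k)=(\lambda+o(1))\tau_k.$$

For large $k$, the face $\mathcal E$ contains a relative ball of fixed radius around $\hat x_k$. Hence

$$\|\nabla F_0(\hat z_k)\|=O\big(G(\hat z_k)+\|\nabla_yF(\hat z_k)\|\big)=O(r_k).$$

Let $\pi$ be the nearest-point projection onto $\mathcal M$, which is smooth near $y^*$, and put $\zeta_k:=(x^*,\pi(y_k))$. The vector $\hat z_k-\zeta_k$ is orthogonal to $\{0\}\times T_{\pi(y_k)}\mathcal M$. By the kernel hypothesis and continuity, $\nabla^2F_0(\zeta_k)$ is uniformly injective on such vectors. Taylor's formula then gives $\|\hat z_k-\zeta_k\|=O(r_k)$.

Define $\chi(y):=v^T\pi(y)$. Then $\nabla\chi(y^*)=v$. Since $\pi$ is constant along normal fibers, $\nabla\chi(y)\in T_{\pi(y)}\mathcal M$. Thus $(0,\nabla\chi(y_k))$ lies in the kernel of $\nabla^2F_0(\zeta_k)$, and expansion at $\zeta_k$ yields $\nabla\chi(y_k)^T\nabla_yF(\hat z_k)=O(r_k^2)$. Also $g_k=\nabla_yF(\hat z_k)+\tau_k(\nabla^2_{yx}F(z^*)d+o(1))$. Therefore

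$$\chi(y_{k+1})-\chi(y_k)=-\frac{\tau_k}{2L}\Big(v^T\nabla^2_{yx}F(z^*)d+o(1)\Big)+O(r_k^2).$$

The sequence $\chi(y_k)$ converges, while $\sum_k\tau_k=\infty$. So $v^T\nabla^2_{yx}F(z^*)d=0$. ∎

## B Proofs in Section 3

### B.1 A useful lemma

For the objective (5), define

$$\hat y_i(z):=-A_i^T\nabla\ell(f(z)),\qquad\psi_i(w;z):=\tfrac12\|w\|^2-\hat y_i(z)^Tw,$$

$$\omega_i(z):=\tfrac12\|y_i-\hat y_i(z)\|^2,\qquad\omega(z):=\max_i\omega_i(z).$$

Then $\partial_{x_i}F(z)=\psi_i(y_i;z)$ and $\nabla_{y_i}F(z)=x_i(y_i-\hat y_i(z))$. Also $\min_w\psi_i(w;z)=\psi_i(y_i;z)-\omega_i(z)$. Step 2 of the algorithm reads

$$y_{i,k+1}=\Big(1-\frac{x_{i,k}}{2L}\Big)y_{i,k}+\frac{x_{i,k}}{2L}\,\hat y_i(z_k).\tag{10}$$

Finally, let $D(z',z):=\ell(f(z'))-\ell(f(z))-\nabla\ell(f(z))^T(f(z')-f(z))\ge0$.

**Lemma B.1.** *For feasible $z$ and $z'$,*

$$F(z')-F(z)=D(z',z)+\sum_ix_i'\psi_i(y_i';z)-\sum_ix_i\psi_i(y_i;z),\tag{11}$$

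$$\|\hat y_i(z')-\hat y_i(z)\|^2\le2HD(z',z),\tag{12}$$

$$F(z)-F^*\le G(z)+\omega(z).\tag{13}$$

*Both versions of Algorithm 1 satisfy $\|y_{i,k}\|\le B$ and $\|\hat y_i(z_k)\|\le B$ for all $i$ and $k$.*

*Proof.* Identity (11) follows by expanding the definitions. Inequality (12) follows from the standard bound $\|\nabla\ell(f(z'))-\nabla\ell(f(z))\|^2\le2L_\ell D(z',z)$ for smooth convex functions. For (13), use $\psi_i(y_i';z)\ge\psi_i(y_i;z)-\omega(z)$ in (11).

Since $\ell\ge0$, we have $\|\nabla\ell\|^2\le2L_\ell\ell$, so $\|\hat y_i(z)\|^2\le2HF(z)$. If $y_k\in Y$ and $F(z_k)\le F(z_0)$, then (10) gives $y_{k+1}\in Y$, and (3) gives $F(z_{k+1})\le F(z_k)$. Induction completes the proof. ∎

### B.2 Proof of Theorem 3.1

**Step 1: the predictions and the $y$ variables converge.** Let $z$ be stationary and let $I$ be the support of $x$. For $i\in I$, we have $y_i=\hat y_i(z)$ and $\psi_i(y_i;z)=\min_j\psi_j(y_j;z)$. By (11), $F(z')-F(z)\ge D(z',z)$ whenever $x'$ is supported in $I$. Applying this in both directions and using strict convexity of $\ell$, we see that stationary points with the same support have the same value of $f$.

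Thus the bounded sequence $f(z_k)$ has finitely many limit points. Its increments tend to zero, so it converges. Consequently $\hat y_i(z_k)$ tends to a limit $\hat y_i^*$. By (10), $y_{i,k}$ tends to a limit $y_i^*$: if $\sum_kx_{i,k}=\infty$, the limit is $\hat y_i^*$, and otherwise the increments are summable.

Define

$$\psi_i^*(w):=\tfrac12\|w\|^2-w^T\hat y_i^*,\qquad\mu:=\min_i\psi_i^*(y_i^*),\qquad r_{i,k}:=\psi_i^*(y_{i,k})-\mu.$$

Let $N:=\{i:\psi_i^*(y_i^*)>\mu\}$. Vertices indexed by $N$ are eventually never selected, so $\sum_{i\in N}x_{i,k}r_{i,k}\le M\tau_k$ for some constant $M\ge0$.

**Step 2: two bounds on $h_k:=F(z_k)-\lim_jF(z_j)$.** We claim that, for each $\epsilon>0$ and all large $k$,

$$h_k\le G_k+\epsilon\|g_k\|\qquad\text{and}\qquad h_k\le\tfrac23G_k+\epsilon\|g_k\|+M\tau_k.\tag{14}$$

By compactness, it suffices to prove this along any subsequence on which $x_k$ converges, say to $x^*$. The point $z^*=(x^*,y^*)$ is stationary. Let $I$ be the support of $x^*$. We drop the index $k$ and put $p_i:=y_i-\hat y_i(z)$, so that $x_i\|p_i\|\le\|g\|$.

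For $i\in I$, we have $r_i=\frac12\|y_i-y_i^*\|^2$. Set $Q:=D(z,z^*)+\sum_{i\in I}x_ir_i\ge0$. Identity (11), based at $z^*$, gives

$$h=Q+\sum_{i\notin I}x_ir_i.$$

Consider an index $i\notin I\cup N$.

- If $y_i^*\ne\hat y_i^*$, then $\|p_i\|$ stays away from zero, so $x_i=O(\|g\|)$. Since $r_i\to0$, we get $x_ir_i=o(\|g\|)$.
- If $y_i^*=\hat y_i^*$, then (12) gives $r_i=\frac12\|y_i-\hat y_i^*\|^2\le\|p_i\|^2+2HQ$. Since $p_i\to0$ and $x_i\to0$, we get $x_ir_i\le o(\|g\|)+o(Q)$.

It follows that

$$h\le(1+o(1))Q+o(\|g\|)+M\tau.\tag{15}$$

Next, for $i\in I$ we have $p_i=O(\|g\|)$, and so

$$\psi_i(y_i^*;z)=\psi_i(y_i;z)+p_i^T(y_i^*-y_i)+r_i=\psi_i(y_i;z)+r_i+o(\|g\|).$$

The Hessian of $\ell$ is continuous and positive definite, so $D(z^*,z)=(1+o(1))D(z,z^*)$. Identity (11), based at $z$, now gives

$$\begin{aligned}h&=\nabla_xF(z)^T(x-x^*)-D(z^*,z)-\sum_{i\in I}x_i^*r_i+o(\|g\|)\\&\le G-(1-o(1))Q+o(\|g\|).\end{aligned}\tag{16}$$

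This proves the first bound in (14). Adding one third of (15) to two thirds of (16) proves the second.

**Step 3: conclusion.** Lemma A.1 applies with $b=2/3$ and $\epsilon^2=\bar C/(12L)$. Hence $\sum_kx_{i,k}\ge x_{i,0}\sum_k\tau_k=\infty$ for every $i$, and $y_i^*=\hat y_i^*$ for every $i$. Thus $\omega(z_k)\to0$, and (13) gives $F(z_k)\to F^*$.

Finally, the first bound in (14) and (3) give $h_{k+1}\le h_k-ch_k^2$ for some $c>0$ and all large $k$. Therefore $h_k=O(1/k)$. ∎

### B.3 Proof of Theorem 3.2

Write $h_j:=F(z_j)-F^*$, $\Delta_j:=h_j-h_{j+1}$ and $\omega_j:=\omega(z_j)\le2B^2$. Set

$$\Lambda:=\ln(K+2),\qquad\gamma:=\frac{10^{-6}}{H^2\Lambda},\qquad t_j:=j+\frac{\bar C}{B^2}.$$

The hypothesis gives $\gamma t_0\ge100L/\xi$ and $1/\beta\le1+1/\Lambda$. Since $h_0\le B^2/2$, we also have $t_0h_0\le\bar C/2$, and (3) gives $\sum_j\alpha_j^2\le1/2$.

We prove by induction on $k\le K$ that

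$$\sum_{j<k}\omega_j\le\bar C.\tag{17}$$

This is trivial for $k=0$. Assume it for some $k\le K$.

**Step 1: consequences of (17).** Let $\Phi_j:=t_jh_j$. By (3) and the inequality of arithmetic and geometric means,

$$\Phi_{j+1}-\Phi_j=h_j-t_{j+1}\Delta_j\le h_j-2G_j+\frac{\bar C}{\beta t_{j+1}}.\tag{18}$$

By (13), $h_j-2G_j\le2\omega_j-h_j$. So $\Phi_{j+1}\le(1-1/t_j)\Phi_j+4\bar C/(3t_j)+2\omega_j$, and therefore

$$t_jh_j\le\tfrac43\bar C+2\sum_{l<j}\omega_l\le4\bar C\qquad(j\le k).\tag{19}$$

By (13) again, $h_j-2G_j\le\omega_j-G_j$. Summing (18), and using $\ln(t_j/t_0)\le\Lambda$, gives

$$\sum_{l<j}\alpha_l\le\tfrac52+\ln(t_j/t_0)\qquad(j\le k).$$

Since $\ln(1-\alpha)\ge-\alpha-\alpha^2$ on $[0,\frac12]$, we obtain

$$\tau_j\ge\exp(-3)\,t_0/t_j\qquad(j\le k).\tag{20}$$

Summing the equality in (18), we also get

$$\sum_{l<k}t_{l+1}\Delta_l\le\Phi_0+\sum_{l<k}(G_l+\omega_l)\le5\bar C\Lambda.\tag{21}$$

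**Step 2: $\omega_j$ is controlled by the recent decrease.** Fix $j\le k$ and let $n=n_j:=\lceil\gamma t_j\rceil\le2\gamma t_j$. Suppose that $j\ge2n$. Define

$$W_j:=\{j-2n,\dots,j-1\},\qquad\Delta(W_j):=\sum_{s\in W_j}\Delta_s,\qquad a:=\sum_{s\in W_j}\alpha_s.$$

Every $s\in W_j$ has $t_s\ge t_j/2$. By the Cauchy-Schwarz inequality, (3) and (19),

$$a^2\le\frac{8n}{3\bar C}\Delta(W_j)\le43\gamma,\qquad\text{so}\quad a\le\frac{0.007}{H}.\tag{22}$$

By (4) and (20), for all $i$ and all $s\le j$,

$$x_{i,s}\ge\xi\tau_j\ge4L/n.\tag{23}$$

Let $l$ be one of the first $n$ elements of $W_j$, and let $l\le s\le j$. In (4), applied to $x_s$ and $x_l$, we have $1-\theta\le a$. Use (11) based at $z_l$, together with $F(z_s)\le F(z_l)$ and $\psi_i(y_{i,s};z_l)\ge\psi_i(y_{i,l};z_l)-\omega_i(z_l)$. This gives

$$D(z_s,z_l)\le a(G_l+\omega_l)+\sum_ix_{i,l}\,\omega_i(z_l).$$

By (23) and (3), the last sum is at most $n\|g_l\|^2/(8L)\le n\Delta_l/3$. Hence (12) yields $\|\hat y_i(z_s)-\hat y_i(z_l)\|\le U$, where

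$$U^2:=2H\big(a(G_l+\omega_l)+n\Delta_l/3\big).$$

By (10), $y_{i,j}$ is a convex combination of $y_{i,l}$ and the points $\hat y_i(z_s)$ with $l\le s<j$. By (23), the weight of $y_{i,l}$ is at most $\exp(-2)$. Therefore $\|y_{i,j}-\hat y_i(z_j)\|\le\exp(-2)\sqrt{2\omega_l}+2U$, and

$$\omega_j\le2\exp(-4)\,\omega_l+4U^2\le\frac{\omega_l}{10}+8H\Big(aG_l+\frac{n\Delta_l}{3}\Big).$$

Now average over the $n$ choices of $l$. The average of $aG_l$ is at most $a^2\bar C/n$, which is at most $\frac83\Delta(W_j)$ by (22). We conclude that

$$\omega_j\le\frac1{10n_j}\sum_{l\in W_j}\omega_l+24H\Delta(W_j).\tag{24}$$

**Step 3: summation.** If $l\in W_j$, then $0<j-l\le8\gamma t_l$ and $n_j\ge\gamma t_l$. In particular, each $l$ lies in at most $8\gamma t_l$ of the sets $W_j$. By (17), (21) and (24), the indices $j\le k$ with $j\ge2n_j$ contribute at most

$$0.8\,\bar C+960H\gamma\Lambda\bar C\le0.801\,\bar C$$

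to $\sum_{j\le k}\omega_j$. The other indices satisfy $j<8\gamma t_0$, so they contribute at most $9\gamma t_0\cdot2B^2=18\gamma\bar C$. The total is less than $\bar C$, which completes the induction. Inequality (19) with $j=k=K$ proves the theorem. ∎

### B.4 Proof of Theorem 3.3

The point $x=(0,\frac12,\frac12)$, $y=(0,\frac2R,-\frac2R)$ has $f=(1,0)$ and $F=2/R^2$. This bounds $F^*$.

**Step 1: the face $x_3=0$.** On this face, $x_1y_1=f_1-f_2/R$. So $x_1y_1^2\ge(x_1y_1)^2\ge f_1^2-\|f\|^2/R$, and

$$2F\ge(f_1-1)^2+0.9\|f\|^2.$$

It follows that $F\ge9/38>1/5$ on the face. It also follows that $F\le0.255$ forces $\|f\|\le2/3$. In that case

$$x^T\nabla_xF(z)=F(z)-\tfrac12+\tfrac12\|f\|^2\le-\tfrac1{50}.\tag{25}$$

**Step 2: the third unit is dropped.** Below, implied constants depend only on $R$, and $\epsilon$ is small in terms of $R$. Write $\bar y:=(\frac12,\frac R2,0)$ and $\bar z:=(e_1,\bar y)$. Then

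$$F(\bar z)=\tfrac14,\qquad\hat y(\bar z)=\bar y,\qquad\nabla_xF(\bar z)=\big(-\tfrac18,-\tfrac{R^2}8,0\big).$$

By Lemma B.1, the iterates are $O(1)$. So each Frank-Wolfe or away step has length $O(1/\bar C)$. Let $n:=\lceil20\epsilon\bar C\rceil\le21\epsilon\bar C$. During the first $n$ iterations, all points $x_k$ and $\bar x_k$ are within $O(\epsilon)$ of $e_1$.

We have $F(e_1,y)=\frac14+(y_1-\frac12)^2$ and $F(z_k)\le F(z_0)=\frac14+O(\epsilon)$. Hence $y_{1,k}=\frac12+O(\sqrt\epsilon)$ for $k\le n$, and so $\hat y(z_k)=\bar y+O(\sqrt\epsilon)$. By (10), $y_k=\bar y+O(\sqrt\epsilon)$ for $k\le n$.

Every partial gradient in $x$ used in these iterations is therefore $\nabla_xF(\bar z)+O(\sqrt\epsilon)$. The Frank-Wolfe vertex is always $e_2$. As long as the third weight is positive, the away vertex is $e_3$ and $a_k\ge1/10$. Each such away step either sets the third weight to zero or lowers it by at least $1/(20\bar C)$. Since $x_{3,0}\le\epsilon$, we obtain $x_{3,n}=0$.

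**Step 3: it never returns.** Suppose that $k\ge n$, $x_{3,k}=0$ and $y_{3,k}=y_{3,n}=O(\sqrt\epsilon)$. Then

$$\partial_{x_3}F(z_k)=\tfrac12y_{3,k}^2-\hat y_3(z_k)\,y_{3,k}=O(\sqrt\epsilon),$$

which exceeds $-1/50$. Since $F(z_k)\le0.255$, inequality (25) shows that another partial derivative in $x$ is at most $-1/50$. So the Frank-Wolfe step stays in the face $x_3=0$, and so does the away step. By (10), $y_{3,k+1}=y_{3,k}$.

By induction, $x_{3,k}=0$ for all $k\ge n$. Step 1 gives $F(z_k)\ge1/5$ for all such $k$. ∎
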